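# Polynomial-time query learning of type-logical grammars: a conditional treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure is described for learning a type-logical grammar from sentences labeled by long normal lambda terms, with word occurrences indexed. It asks equivalence queries, and it asks how many analyses a labeled sentence has, which for an unambiguous grammar is a yes/no question. Types must come from a fixed finite set of skeletons, but the number of primitive categories and the degree of lexical ambiguity are unbounded. Suppose that the proofs and word orders of the logic are definable in monadic second-order logic. Then the procedure, without being told the logic, runs in polynomial time whenever the proof nets have bounded treewidth. This covers the associative and non-associative Lambek calculi and some systems that go beyond context-free power. Conversely, if local pseudorandom generators of polynomial stretch exist, no logic with nets of unbounded treewidth has a polynomial-time learner. Under the same assumption, the restriction on skeletons cannot be dropped even for the Lambek calculus. The general procedure returns a weighted automaton; for the associative Lambek calculus, a variant returns a weighted lexicon.

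## 1 Introduction

Work on semantic bootstrapping (e.g. [9,10]) asks whether the categories and lexicon of a type-logical grammar can be discovered from sentences paired with meaning terms. Following Kanazawa [16], Fulop [9] argues that identification in the limit is possible once the logic is given and the number of types per word is bounded. He also shows that learnability is lost without the bound. His larger goal is to establish that such learning is feasible, and identification in the limit does not settle this. Even for classical categorial grammars, finding a consistent lexicon of bounded ambiguity is NP-hard [6].

We ask which type logics permit feasible learning when the learner may put questions to a teacher. The answer depends on the graph that a proof's axiom links draw on the words of the sentence. The argument has the following steps.

- A logic with a finite set of type skeletons is treated as a *system*. A system is *narrow* if its link graphs have bounded treewidth. It is *regular* if its proofs and word orders are definable in monadic second-order logic (MSO).
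- One discovery procedure is given, which does not depend on the system. Its data are indexed, long normal term-labeled strings, and it asks weight and equivalence queries.
- Under a standard cryptographic assumption, no system that fails to be narrow is learnable in polynomial time, even for unambiguous grammars (Theorem 4.5). The usual postulates for medial extraction give an example.
- Unconditionally, the procedure learns all grammars of any regular narrow system in polynomial time (Theorem 4.8).
- Under the assumption, therefore, this one procedure is efficient for every regular system for which any procedure is (Corollary 4.9).

Polynomial-time query learners are known for grammars whose derivations are visible trees [25,14,19]. There are also distributional learners for restricted classes of abstract categorial grammars [29] and graph grammars [27], and a query learner for certain graph partition functions [17]. To our knowledge, no earlier result gives polynomial-time learning for Lambek grammars with hypothetical reasoning and unbounded lexical ambiguity, or identifies the logics in which this is possible.

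## 2 Type-logical grammar

Types are built from primitive types, among them $s$, by slashes $/_i,\backslash_i$ and modalities $\Diamond,\Box^\downarrow$. A *type logic* consists of the cut-free sequent rules of the multimodal non-associative Lambek calculus [20], with atomic axioms, together with structural rules that mention no formulas and neither copy nor erase. The antecedent of a sentence may be any binary tree over its words.

We write **NL** for the modality-free base logic, **L** for its associative version with one mode, and **LP** for **L** with commutativity. The logic **A**, used for illustration in [9], has modalities and the first rule below in both directions. The extraction logic **X** also has the second rule [21].

$$\frac{\Delta[\Gamma_1\circ(\Gamma_2\circ\langle\Gamma_3\rangle)]\Rightarrow C}{\Delta[(\Gamma_1\circ\Gamma_2)\circ\langle\Gamma_3\rangle]\Rightarrow C}
\qquad
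\frac{\Delta[(\Gamma_1\circ\langle\Gamma_3\rangle)\circ\Gamma_2]\Rightarrow C}{\Delta[(\Gamma_1\circ\Gamma_2)\circ\langle\Gamma_3\rangle]\Rightarrow C}$$

**Definition 2.1** The *skeleton* of a type is obtained by replacing each primitive type by $o$. A *gap skeleton* is one whose arguments are all $o$ or $o/\Diamond\Box^\downarrow o$, and which has no other modalities.

**Definition 2.2** A *weighted grammar* $G$ over a finite set $\mathcal S$ of skeletons consists of a finite vocabulary $V$, a type logic, and a finite lexicon. Each lexical entry pairs a word with a type whose skeleton is in $\mathcal S$, and carries a rational weight. An *ordinary* grammar has all weights equal to $1$. The size $|G|$ is the number of bits needed to list the vocabulary and lexicon.

Fixing $\mathcal S$ bounds the length of types. It does not bound the number of primitive types or the number of entries for a word. This restriction differs from the finitarity condition of [9], which allows finitely many skeletons for each semantic type. Theorem 4.6 explains why we impose it.

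## 3 Grammar discovery from semantics

### 3.1 The syntax-semantics connection

**Definition 3.1** A *term-labeled string* is a nonempty string of words together with a $\beta$-normal linear lambda term. The constants of the term are the word occurrences, or *tokens*, each used once. The term has no free variables and is read as an $\eta$-long term of primitive type. No categories, directions or modalities are shown.

An example is

$$\mathbf{something}_3(\lambda x.\,\mathbf{everyone}_1(\lambda y.\,\mathbf{read}_2\,x\,y)):\langle\text{everyone, read, something}\rangle .$$

The indices add information only when a word is repeated.

A type can be drawn as an ordered tree, with its final result at the root and the trees of its arguments as children. The unlabeled tree is its *shape*. Nodes at even depth are *heads*, and nodes at odd depth are *slots*. A term determines the shape of each token: a head has one child for each argument it receives, and a slot has one child for each variable abstracted at the front of the argument filling it.

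Add a slot $\star$ for the whole term, and regard it as the parent of all the roots. *Link* each slot to the head symbol of the subterm that fills it. The resulting matching of slots with heads is the *net* of the term, and it determines the term. A matching is a net exactly when it satisfies the following condition.

> **(N)** Every head can be reached from its parent by steps that lead from a slot to its linked head, or from a head to one of its children.

Indeed, (N) makes every node reachable from $\star$, so the steps form a tree, and it places each variable within the scope of its binder.

The *link graph* has the tokens as vertices, two being adjacent when a link joins them. It is connected. In the example it is a triangle.

**Definition 3.2** A *typed net* is a net, without words or word order, in which each token is given a skeleton of the right shape. A *frame* is a typed net with a linear order on its tokens. A *system* is a finite set $\mathcal S$ of skeletons, each having a shape, together with a set of *admitted* frames closed under isomorphism.

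A type logic and a set $\mathcal S$ determine a system. A frame is admitted if its sequent of skeletons has a proof yielding its term, once directions and modalities are forgotten. The links are the axioms of that proof, and only the axioms inspect primitive types. Hence an assignment of types yields the term exactly when its frame is admitted and linked nodes carry equal primitive types.

We may therefore define grammars over any system. An *analysis* of a term-labeled string $t$ chooses a lexical entry for each token so that the frame is admitted and linked nodes agree, with $\star$ carrying $s$. Let $f_G(t)$ be the sum, over all analyses, of the product of the chosen weights. Thus

$$f_G(t)=\sum_\sigma \chi(t,\sigma)\,Z_G(t,\sigma). \tag{1}$$

Here $\sigma$ assigns skeletons to tokens, and $\chi(t,\sigma)\in\{0,1\}$ says whether the frame is admitted. The factor $Z_G(t,\sigma)$ is the total weight of the choices of entries that have skeletons $\sigma$ and agree along links.

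For an ordinary grammar, $f_G$ counts analyses and its support is the term-labeled language. Such a grammar is *unambiguous* if $f_G\le1$. This still allows a word to have many types and a string to have many meanings.

View a typed net as a relational structure on its tokens. It has a predicate for each skeleton, a predicate for the token linked to $\star$, and a binary relation for each pair of shape nodes that a link might join.

**Definition 3.3** A system is *narrow* if the link graphs of its admitted frames have bounded treewidth. It is *regular* if there are MSO formulas $\varphi(\bar Z)$ and $\psi(x,y,\bar Z)$ over typed nets with the following property: a frame is admitted exactly when, for some sets $\bar Z$ satisfying $\varphi$, its order is the relation defined by $\psi$.

We use these standard facts, all found in [7].

- MSO properties translate backwards along MSO transductions.
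- On trees, MSO properties are recognized by finite automata. On structures of bounded treewidth, they are decidable in linear time.
- Bounded treewidth implies bounded clique-width, and MSO transductions preserve bounded clique-width. Bounded clique-width and bounded degree together imply bounded treewidth.
- An MSO property has finitely many substitution classes of subgraphs with any given boundary size.

For **L**, the *row* of a type lists its nodes with integer *degrees*, as in pregroup grammar [18]. A primitive type has degree $0$. The row of $A/B$ is that of $A$, followed by the reversed row of $B$ with degrees lowered by one. The row of $B\backslash A$ is the reversed row of $B$ with degrees raised by one, followed by that of $A$. The row of a sequent lists the rows of its antecedent types, then the reversed row of its succedent with degrees raised by one. The following is well known [24,18].

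**Lemma 3.4** *In the row of an **L**-proof no two links cross, and the right end of each link has degree one greater than its left end.*

**Proof.** Both properties hold for axioms. They are preserved by rotating a prefix to the end while raising its degrees by two, and by the inverse operation. A right rule at most rotates the row. A left rule inserts the possibly rotated row of one premise, as an interval, into the row of the other. □

**Proposition 3.5**

(i) *Over any finite set of skeletons, **L** and **NL** are regular and narrow.*

(ii) *Over any finite set of gap skeletons, **A** and **X** are regular, and **A** is narrow.*

(iii) *Over the skeletons $o$, $(o/o)/o$ and $o/(o/\Diamond\Box^\downarrow o)$, the logic **X** is not narrow. Nor is **LP** over the same skeletons without modalities.*

(iv) *For each $k$, restricting a regular system to terms whose subterms have at most $k$ free variables gives a regular narrow system.*

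**Proof.** The syntax tree of the term, with its binding edges, is obtained from the typed net by an MSO transduction. So it suffices to state MSO conditions on that tree. Each application and abstraction inherits a direction and a mode from the skeletons. Placing each argument on the indicated side of its function orders the leaves.

(i) Count tokens as free leaves. By natural deduction, **L** admits a frame exactly when the tokens stand in the order just defined and, in each subterm $\lambda x.M$, the variable $x$ is the outermost free leaf of $M$ on the indicated side and is not the only free leaf. For **NL** we also require that exactly one application separate $x$ from other free leaves of $M$, and that it have the mode of the abstraction. These conditions are MSO. By Lemma 3.4 the link graphs are outerplanar, so they have treewidth at most $2$.

(ii) Call the bound variables *gaps*. Erasing modalities turns an **A**-proof into an **L**-proof. Conversely, the first structural rule moves a rightmost gap down the right branch to its place. So **A** admits the frames that **L** admits after erasure.

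In **X**, a new gap can be moved to become the right sister of any substructure outside the unary brackets. Only gaps change their position in the order. Reading a proof upwards, no rule makes a substructure consisting only of gaps the left sister of one containing other material. Hence **X** admits a frame exactly when the tokens stand in the order defined above and every gap is an argument of a forward slash. This is MSO.

(iii) Let $e,g,k$ have the three skeletons, in that order. For every permutation $\pi$, both logics derive

$$k(\lambda x_1.\cdots k(\lambda x_n.\;g\,x_{\pi(1)}(\cdots(g\,x_{\pi(n)}\,e)\cdots))\cdots).$$

Its link graph contains two paths joined by the matching $\pi$. Take $n=r^2$ and let $\pi$ transpose an $r\times r$ array. Contracting the matching gives a graph containing the $r\times r$ grid, so the treewidth is unbounded.

(iv) The restriction is MSO. The link graph is a minor of the syntax tree with its binding edges. That graph has a tree decomposition whose bags consist of a node, its parent and the binders of its free variables. □

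Regular narrow systems are not confined to context-free languages. Take skeletons whose arguments are all primitive. Equip each with a rule that assembles a tuple of strings from its word and the tuples of its arguments, without copying or erasing. The nets are trees, and the word order is MSO-definable by following the components through the tree. The resulting grammars are lexicalized linear context-free rewriting systems [28], which can express cross-serial dependencies.

### 3.2 A discovery procedure

The learner is given $V$ and may ask two kinds of question [1,4]. A *weight query* presents $t$ and receives $f_G(t)$. An *equivalence query* presents a hypothesis $h$, and receives either confirmation that $h=f_G$ or some $t$ with $h(t)\ne f_G(t)$.

The core of the procedure is a version of the learner for multiplicity tree automata [4,14,19]. We give the proof because we need its queries to have polynomial size when written out in full. For a rational-valued function $F$ on trees, the *rank* of $F$ is the rank of the matrix $F(c[u])$, with rows indexed by trees $u$ and columns by one-hole contexts $c$.

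**Lemma 3.6** *Let $F$ have rank $r$ on trees over a finite alphabet of leaves and binary symbols. There is a learner that queries values of $F$, proposes weighted tree automata, and receives at most $r$ counterexamples. Its time is polynomial in $r$, the alphabet size, the size of the largest counterexample and the length of the answers.*

**Proof.** First propose zero. A counterexample $u_1$ has $F(u_1)\neq0$. Let $c_1$ be the empty context.

In general, keep trees $u_1,\dots,u_d$ and contexts $c_1,\dots,c_d$ for which $H=(F(c_j[u_i]))_{ij}$ is nonsingular. Write $\rho(u)=(F(c_j[u]))_j$, and define

$$\mu(a)=\rho(a)H^{-1},\qquad \mu(g(u,v))=\sum_{i,j}\mu(u)_i\,\mu(v)_j\,\rho(g(u_i,u_j))H^{-1}.$$

Propose the automaton $h(u)=(\mu(u)H)_1$.

A counterexample has a minimal subtree on which $\mu H$ and $\rho$ differ. This subtree is not a leaf. Write it as $g(u,v)$, and let $c$ be a column where they differ. At least one of the following equations must fail:

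$$F(c[g(u,v)])=\sum_i\mu(u)_iF(c[g(u_i,v)]),$$

$$F(c[g(u_i,v)])=\sum_j\mu(v)_jF(c[g(u_i,u_j)])\qquad(1\le i\le d).$$

If the first fails, add the tree $u$ and the context $c[g(\square,v)]$. Otherwise add $v$ and $c[g(u_i,\square)]$ for a failing $i$. By minimality, the indicated combination of old rows equals the new row on all old columns. It differs on the new column, so the enlarged matrix is nonsingular. Thus $d$ grows at each round and never exceeds $r$.

Every stored tree is a subtree of a counterexample. Every new context adds one symbol and one such subtree to an old context. So all queries have polynomial size, and the remaining work is rational linear algebra on numbers of polynomial length. □

To apply the lemma we write term-labeled strings as trees. The *full graph* of $t$ has the tokens and $\star$ as vertices, each token labeled by its word and shape. Its edges are the links and the successor cycle $\star,1,\dots,n,\star$. Each vertex has one *port* for each node of its shape and two for the cycle, and the edges pair up the ports.

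A *fragment of arity $k$* is a graph of such vertices with $k$ unpaired ports, which are numbered. An *expression* is a binary tree whose leaves are one-vertex fragments. Each binary symbol joins specified ports of its first operand to specified ports of its second, and renumbers the rest.

Say that $t$ has *level at most $K$* if every vertex has at most $K$ ports and the full graph has treewidth less than $K$. For fixed $K$, this can be tested and a tree decomposition found in linear time [5]. Root the decomposition, assign each vertex to its highest bag, and assemble the graph from the leaves upwards. Every edge leaving a fragment built at a bag has an end in that bag. We thus obtain an expression $e_K(t)$ in which all arities are at most $K^2$.

Consider expressions whose vertices have at most $K$ ports and whose arities are at most $K^2$. Their alphabet has $O_K(|V|)$ symbols. Set $F_K(e)=f_G(t)$ if $e$ denotes the full graph of a term-labeled string $t$, and $F_K(e)=0$ otherwise. By (N), a value of $F_K$ costs polynomial time and at most one weight query.

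The procedure **NET** starts with $K=3$ and acts as follows.

(i) Run the learner of Lemma 3.6 on $F_K$.

(ii) When it proposes $h$, submit the hypothesis that equals $h(e_K(t))$ on strings $t$ of level at most $K$, and $0$ elsewhere. Stop if this is confirmed.

(iii) If the counterexample $t$ has level at most $K$, pass $e_K(t)$ to the learner. Otherwise increase $K$ by one and start again.

No step refers to the logic, the skeletons or the categories.

## 4 Learnability in polynomial time

**Definition 4.1** A class of grammars is *polynomially learnable* if some deterministic learner obtains confirmation for every $G$ in the class, whatever counterexamples it receives. At each stage, its running time must be bounded by a polynomial in $|G|$ and the length of the longest counterexample so far. Hypotheses may use any representation that can be evaluated in polynomial time.

### 4.1 Negative results

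We use a common cryptographic assumption, the existence of pseudorandom generators of polynomial stretch in $\mathrm{NC}^0$ (see e.g. [15]).

**Hypothesis 4.2** There are constants $\varepsilon>0$ and $\ell$, and maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\varepsilon}\rceil}$, with two properties. Each output bit depends on at most $\ell$ input bits. Every family of polynomial-size circuits has negligible advantage in distinguishing the image of a uniform seed from a uniform string.

Local generators have been used before to prove hardness of learning [3,8]. We combine them with the tree construction of Goldreich, Goldwasser and Micali [12].

Write $[N]=\{0,\dots,N-1\}$. A *table program* is a straight-line program with registers ranging over $[N]$. Each instruction defines a new register from two earlier ones by a table $[N]^2\to[N]$.

**Lemma 4.3** *Assume Hypothesis 4.2 and fix $c$. For large $N$ there are functions $B_z:[N]^c\to\{0,1\}$, indexed by $z\in\{0,1\}^N$, such that:*

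(i) *for uniform $z$, polynomial-size circuits cannot distinguish the whole truth table of $B_z$ from a uniform string;*

(ii) *all the $B_z$ are computed by one table program, with only the tables depending on $N$ and $z$;*

(iii) *the program first computes "public" registers by tables independent of $z$, and its output is determined by the bits of $z$ at a constant number of public addresses together with a constant number of further public bits.*

**Proof.** Composing the generator with itself a constant number of times gives one with $N^2$ output bits and constant locality, which we again call $\ell$. Split its output into blocks $g_0(z),\dots,g_{N-1}(z)$ of $N$ bits each. Let $B_z(x_1,\dots,x_c)$ be bit $x_c$ of

$$g_{x_{c-1}}(\cdots g_{x_1}(z)\cdots).$$

The truth table is produced by a tree of polynomially many calls to the generator. Replacing their outputs by uniform strings one at a time, from the root down, proves (i).

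Bit $j$ of $g_x(y)$ is a Boolean function $P(x,j)$ of the bits of $y$ at addresses $A_1(x,j),\dots,A_\ell(x,j)$. Each $A_i$ is a table. So is $P$, since there are only constantly many Boolean functions of at most $\ell$ arguments. Unfold this description $c-1$ times. A constant number of lookups computes all the addresses and Boolean functions involved. The program then looks up the required bits of $z$ and evaluates the functions, supplying one argument at a time. This proves (ii) and (iii). □

We count the inputs among the public registers.

**Lemma 4.4** *Assume Hypothesis 4.2. Let $\mathcal G$ be a class of grammars. Suppose that for every $c$ and all large $N$ there are:*

(a) *a vocabulary, and disjoint nonempty sets $T_x$ $(x\in[N]^c)$ of term-labeled strings, each set having $O_c(1)$ members, all of length at most $N^5$;*

(b) *for each $z$, a grammar $G_z\in\mathcal G$ over that vocabulary, of size at most $N^5$, such that $f_{G_z}$ is the characteristic function of $\bigcup\{T_x: B_z(x)=1\}$.*

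*Then $\mathcal G$ is not polynomially learnable.*

**Proof.** Suppose there is a learner. When the target and the counterexamples have size at most $N^5$, it runs in time at most $N^a$, for a constant $a$ independent of $c$. Take $c=a+1$.

Given a truth table $B:[N]^c\to\{0,1\}$, simulate the learner for $N^a$ steps on the language $\bigcup\{T_x:B(x)=1\}$. Answer weight queries by lookup. At an equivalence query, test the hypothesis on every member of every $T_x$. Accept $B$ if there is no error, and otherwise return an error as the counterexample. Reject if the simulation ends without acceptance. With the sets $T_x$ built in, this is a circuit of polynomial size.

If $B=B_z$, every answer is legitimate, so the simulation accepts. Any accepted $B$ is determined by a hypothesis of length $O(N^a)$. A uniform $B$ is therefore accepted with probability at most $2^{O(N^a)-N^{a+1}}$. This contradicts Lemma 4.3(i). □

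The use of grid minors in the next proof follows the treewidth dichotomy for conjunctive queries [13].

**Theorem 4.5** *Assume Hypothesis 4.2. If a system is not narrow, then its unambiguous ordinary grammars are not polynomially learnable. The system need not be regular.*

**Proof.** Fix $c$ and the program of Lemma 4.3. We verify the conditions of Lemma 4.4.

(i) *Placing the program.* Graphs of sufficiently large treewidth contain any prescribed grid as a minor [23]. Choose an admitted frame whose link graph has a grid minor with one row for each register and one column for each instruction. We may assume there are at least two of each. The frame is independent of $N$ and $z$. Call its tokens *positions*. Each cell of the grid is a connected set of positions.

A position in cell $(r,I)$ *holds* the register $r$ and the registers mentioned by instruction $I$. Other positions hold nothing. Each position thus holds at most four registers. The positions holding a given register occupy one row and some columns, so they form a connected set. For each input register, choose one position in its row to *display* it.

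(ii) *The lexicon.* Consider a position $i$ and an assignment of values to the registers it holds. Keep the assignment if it satisfies the instruction of the column of $i$, if there is one, and gives the output register the value $1$, if that register is held.

Make an entry for each assignment kept. Its word is $i$, or $(i,v)$ if $i$ displays an input with value $v$. Its skeleton is that of position $i$. The node linked to $\star$ carries $s$. Every other node carries a primitive type consisting of the name of its link and the values of the registers held at both ends of that link. The grammar $G_z$ so defined has size $O_c(N^4\log N)$, which is at most $N^5$ for large $N$.

(iii) *The nets generated.* Take any analysis in $G_z$. Links join heads to slots, and primitive types name links. Hence each link of the chosen net, say between positions $i$ and $i'$, induces a bijection between the tokens using entries of $i$ and those using entries of $i'$. The link graph is connected, so all positions are used equally often. The position with head $s$ is used exactly once, since $\star$ is the only slot carrying $s$. The analysis therefore has exactly the chosen typed net.

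(iv) *The strings generated.* By connectedness, all positions holding a register give it the same value. So the analyses are the executions of the program that have the displayed inputs $x$ and output $1$. There is one if $B_z(x)=1$, and none otherwise.

Let $T_x$ consist of the chosen net, with the words displaying $x$, in each order that the system admits for this typed net. These sets are independent of $z$ and have $O_c(1)$ members. Lemma 4.4 applies. □

By Proposition 3.5(iii), the theorem applies to **X** and to **LP** with just three skeletons.

The link graphs of **L** have treewidth at most $2$ however long the types are. Nevertheless, the restriction on skeletons cannot simply be dropped.

**Theorem 4.6** *Assume Hypothesis 4.2. The class of all unambiguous ordinary **L**-grammars, with no restriction on skeletons, is not polynomially learnable.*

**Proof.** The types below come from Savateev's product-free form [26] of Pentus's encoding of satisfiability [22]. We prove the properties that we need.

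(i) *The lexicon.* Fix $c$, and number the public registers $1,\dots,n$. There is a word $(i,v)$ for each register $i$ and value $v$. For each public instruction, and each assignment to its registers that violates it, introduce a *clause*. There are $m=O_c(N^3)$ clauses. The word $(i,v)$ *meets* a clause if the clause assigns register $i$ a value other than $v$. A choice of one word per register describes a correct public computation exactly when every clause is met.

By Lemma 4.3(iii), a deterministic automaton with $O_c(1)$ states can read such a computation and decide whether $B_z(x)=1$. We may give it a single accepting state. Make one entry for each transition on each word $(i,v)$, as follows.

Let the primitive types $p^0_{i-1}$ and $p^0_i$ record their subscripts together with the states before and after the transition. For $1\le j\le m$, let the $p^j_i$ and $q^j_i$ be distinct primitive types. Put $E^0_i=p^0_{i-1}$ and $F^j_i=E^j_i\backslash p^j_i$. If the word meets clause $j$, put

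$$E^j_i=q^j_i/U^j_i,\qquad U^j_i=\big((q^j_{i-1}/E^{j-1}_i)\backslash p^j_{i-1}\big)\backslash p^{j-1}_i .$$

Otherwise put

$$E^j_i=Y^j_i\backslash p^j_{i-1},\qquad Y^j_i=q^j_{i-1}/(q^j_i/F^{j-1}_i).$$

The entry has type $F^m_i$. One further word has type $s/H^m$, where

$$H^0=p^0_0\backslash p^0_n,\qquad W^j=q^j_0\backslash p^j_0,\qquad H^j=\big(q^j_n/(W^j\backslash H^{j-1})\big)\backslash p^j_n .$$

In this last entry $p^0_0$ records the initial state and $p^0_n$ the accepting state. The grammar has size $O_c(N^4\log N)$.

(ii) *Necessity.* Counting heads and slots for $s$ and for the $p^m_i$ shows that an analysis uses the extra word once and one word for each register. All links are then forced, and the states form an accepting run. The net and the types determine the word order.

Suppose no word meets clause $j$. Following the links on $q^j_0,\dots,q^j_n$ leads from the variable of type $W^j$, through $Y^j_1,\dots,Y^j_n$, to the variable of type $q^j_n/(W^j\backslash H^{j-1})$. The argument of this last variable binds the first. So the first variable lies above its own binder, contrary to (N).

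(iii) *Sufficiency.* Suppose the run accepts and all clauses are met. We prove $F^m_1\cdots F^m_n\Rightarrow H^m$. Throughout, $\Delta$ ranges over nonempty sequences of types.

Let $\mathcal A^j_0$ contain only the empty sequence. For $i\ge1$, put $\Gamma\in\mathcal A^j_i$ if $\Delta\Gamma\Rightarrow p^j_i$ holds for every $\Delta$ such that $\Delta\Gamma'\Rightarrow E^j_i$ for all $\Gamma'\in\mathcal A^j_{i-1}$. Directly from the definition,

$$\Gamma\in\mathcal A^j_{i-1}\quad\text{implies}\quad\Gamma F^j_i\in\mathcal A^j_i. \tag{2}$$

Fix $j\ge1$, omit that superscript, and write $\mathcal B_i=\mathcal A^{j-1}_i$. We prove three claims by induction on $i$.

- (a) If word $i$ meets $j$ and $\Gamma'\in\mathcal A_{i-1}$, then $W\Gamma'U_i\in\mathcal B_i$.
- (b) If $\Gamma\in\mathcal A_i$, and $\Delta\Theta\Rightarrow q_i$ for all $\Theta\in\mathcal B_i$, then $\Delta W\Gamma\Rightarrow p_i$.
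- (c) Suppose one of the first $i$ words meets $j$. If $\Gamma\in\mathcal A_i$, and $\Delta\Theta\Rightarrow q_i$ for all nonempty $\Theta$ with $W\Theta\in\mathcal B_i$, then $\Delta\Gamma\Rightarrow p_i$.

For $i=0$ only (b) needs checking, and it is one application of $W$.

For (a), suppose $\Delta\Theta\Rightarrow E^{j-1}_i$ for all $\Theta\in\mathcal B_{i-1}$. Claim (b) at $i-1$ gives $(q_{i-1}/E^{j-1}_i)\,\Delta W\Gamma'\Rightarrow p_{i-1}$. Hence $\Delta W\Gamma'U_i\Rightarrow p^{j-1}_i$, as required.

For (b), it suffices to show $\Delta W\Gamma'\Rightarrow E_i$ for each $\Gamma'\in\mathcal A_{i-1}$. If word $i$ meets $j$, this follows from (a). Otherwise (2) gives $\Delta\Theta F^{j-1}_i\Rightarrow q_i$, and so $Y_i\Delta\Theta\Rightarrow q_{i-1}$, for all $\Theta\in\mathcal B_{i-1}$. Apply (b) at $i-1$ and abstract $Y_i$.

For (c), we show $\Delta\Gamma'\Rightarrow E_i$ in the same way. If word $i$ meets $j$, take $\Theta=\Gamma'U_i$ and use (a). Otherwise repeat the last argument with (c) in place of (b).

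Finally, every nonempty $\Gamma\in\mathcal A^j_n$ derives $H^j$. For $j=0$, induction on $i$ gives $p^0_0\Gamma\Rightarrow p^0_i$ for all $\Gamma\in\mathcal A^0_i$. For $j\ge1$, apply (c) with $\Delta=q_n/(W\backslash H^{j-1})$, using the statement for $j-1$. By (2), the sequence $F^m_1\cdots F^m_n$ belongs to $\mathcal A^m_n$.

(iv) *Conclusion.* Each input $x$ determines one correct public computation, and so one term-labeled string $t_x$. Its words, shapes and links are independent of $z$, and its length is $O_c(N^3\log N)$. It has exactly $B_z(x)$ analyses, and no other string has any. Apply Lemma 4.4 with $T_x=\{t_x\}$. □

### 4.2 Positive results

For fragments $P,Q$ of the same arity, let $P\oplus Q$ be the graph obtained by joining equally numbered ports. Extend $f_G$ by zero to graphs that are not full graphs of term-labeled strings. The next lemma adapts the finite rank argument of [11]. The point is that the contribution of the logic does not depend on the lexicon.

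**Lemma 4.7** *For every regular system and every $k$ there is a constant $C_k$ with the following property. If $G$ is a weighted grammar with $\nu$ primitive types, then the matrix $f_G(P\oplus Q)$, indexed by fragments of arity $k$, has rank at most $C_k\nu^k$.*

**Proof.** Consider graphs whose tokens are labeled by skeletons instead of words. Being the full graph of an admitted frame is an MSO property of these. Condition (N) and the existence of a single successor cycle are MSO, the word order is definable from that cycle, and Definition 3.3 supplies the rest.

So skeleton-labeled fragments of arity $k$ fall into a finite number $C_k$ of substitution classes, independently of $G$. For a class $\theta$, let $\chi_\theta(Q,\tau)$ say whether joining a member of $\theta$ to $Q$, with skeletons $\tau$, gives an admitted frame.

Let $\alpha$ assign primitive types to the $k$ boundary ports. Write $Z(P,\sigma,\alpha)$ for the total weight of the choices of entries in $P$ that have skeletons $\sigma$, agree along internal links and agree with $\alpha$. Successor ports are deemed to carry $s$. Equation (1) becomes

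$$f_G(P\oplus Q)=\sum_{\theta,\alpha}\Big(\sum_{\sigma:\,(P,\sigma)\in\theta}Z(P,\sigma,\alpha)\Big)\Big(\sum_\tau\chi_\theta(Q,\tau)\,Z(Q,\tau,\alpha)\Big).$$

This is a sum of $C_k\nu^k$ matrices of rank at most one. □

**Theorem 4.8** *For every regular narrow system, **NET** learns all weighted grammars in polynomial time. For each fixed $b$, it also learns in polynomial time the term-labeled languages of the ordinary grammars with $f_G\le b$, using yes/no membership queries in place of weight queries.*

**Proof.** By regularity, the full graphs of admitted frames are obtained from their typed nets by an MSO transduction. The nets have bounded treewidth, so the full graphs have bounded clique-width. They also have bounded degree, and hence bounded treewidth. There is therefore a $K_0\ge3$, depending only on the system, such that every $t$ with $f_G(t)\ne0$ has level at most $K_0$.

The hypothesis at stage $K$ vanishes above level $K$. A counterexample above that level must then have nonzero weight, so $K$ never exceeds $K_0$.

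Fix $K\le K_0$. Ill-formed expressions give zero rows in the matrix of $F_K$. On expressions of a given arity, each context either gives only zero or acts by attaching a fixed fragment. By Lemma 4.7,

$$\operatorname{rank}F_K\le\sum_{k\le K^2}C_k\nu^k ,$$

which is polynomial in $|G|$. The values $f_G(t)$ have length polynomial in $|G|$ and $|t|$. Every expression passed on in step (iii) of **NET** is a genuine counterexample for $F_K$. Lemma 3.6 thus bounds each of the constantly many stages by a polynomial.

For the second statement, choose a polynomial $p$ of degree at most $b$ with $p(0)=0$ and $p(1)=\dots=p(b)=1$. Membership queries return $p(f_G(t))$. The entrywise $j$th power of a matrix of rank $r$ has rank at most $r^j$, so $p\circ F_K$ also has polynomial rank. The same argument applies. □

With no bound on the number of analyses, yes/no queries face the known cryptographic hardness of learning nondeterministic finite automata [2].

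**Corollary 4.9 (Dichotomy)** *Assume Hypothesis 4.2. For a regular system, the following are equivalent:*

(i) *the system is narrow;*

(ii) ***NET** learns all its weighted grammars in polynomial time;*

(iii) *its unambiguous ordinary grammars are polynomially learnable.*

**Proof.** Theorem 4.8 shows that (i) implies (ii), which includes (iii). Theorem 4.5 shows that (iii) implies (i). □

The hypotheses of **NET** are automata. For **L** we can obtain a lexicon, with its own system of primitive categories. The conversion resembles the passage from face models to vertex models in statistical mechanics.

**Theorem 4.10** *For each finite $\mathcal S$, the weighted **L**-grammars over $\mathcal S$ have a polynomial-time learner whose hypotheses are weighted **L**-grammars over $\mathcal S$, possibly with negative weights.*

**Proof.** Let $m$ bound the number of nodes in a skeleton.

(i) *Codes.* Take a term-labeled string $t$ with an admitted assignment $\sigma$. Label each node of its row by a *letter* giving its word, its skeleton and its place in that skeleton. The row consists of one *block* per token and a final block $\star$.

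By Lemma 3.4 the row is a well-bracketed word. It therefore has a unique tree, its *code*, built from the empty word by the operations

$$[a,b](u,v)=u\,a\,v\,b,$$

where the displayed $a$ and $b$ are linked. Put $F(e)=f_G(t)$ if $e$ is the code of some admitted $(t,\sigma)$, and $F(e)=0$ otherwise.

The rank of $F$ is polynomial. A subtree of a code is an interval of the row that is closed under links. Group these intervals by their incomplete end blocks, the bracket pattern and mutual links of those blocks, and whether they contain $\star$ or any complete block. There are $O(|V|^2)$ groups, and those without a complete block contain boundedly many intervals each.

In any other group, the complete blocks form a fragment of arity at most $2m+2$. Apart from the empty context, each context gives either a zero column or, together with the end blocks, a complementary fragment. The corresponding submatrix is the entrywise product of a matrix of $f_G$ and a matrix of $\chi$. The first has polynomial rank by Lemma 4.7, and the second has constant rank by the proof of that lemma.

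(ii) *Choosing one code.* Let $\sigma_t$ be the lexicographically least admitted assignment for $t$, if there is one. It is MSO-definable, and can be computed in polynomial time because the relevant full graphs have bounded treewidth. A frame is obtained from its code by an MSO transduction. So a deterministic tree automaton, with a number of states independent of $V$, recognizes the codes with $\sigma=\sigma_t$.

Run Lemma 3.6 on $F$, and multiply each hypothesis $h$ by this automaton to obtain $h'$. We shall build in polynomial time a lexicon $G'$ such that

$$Z_{G'}(t,\sigma)=h'(\operatorname{code}(t,\sigma))\quad\text{for all admitted }(t,\sigma). \tag{3}$$

By (1), $f_{G'}(t)$ then equals $h(\operatorname{code}(t,\sigma_t))$, or $0$ if $\sigma_t$ does not exist. Every counterexample to $G'$ thus yields a counterexample to $h$, and the theorem follows.

(iii) *Regions.* Call the spaces between adjacent letters, and at the two ends of the row, *points*. The points immediately under a given link form its *region*. Those under no link form the *outer region*. A *seam* is a point between two blocks.

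No region contains two seams, since the blocks between them would be disconnected from $\star$. For the same reason the outer region contains none. So with $n$ tokens and $\lambda$ links, exactly $\lambda-n$ inner regions have no seam.

Let $h'$ have $r\ge1$ states, leaf weights $\iota$, transition weights $\tau_{a,b}$ and final weights $\gamma$. Each point corresponds to one subtree of the code, namely the longest well-bracketed interval ending there. A run therefore assigns states to points.

Suppose a link has letters $a,b$, with states $q_1,q_2$ before and after $a$, and $q_3,q_4$ before and after $b$. It contributes the factor $\iota(q_2)\,\tau_{a,b}(q_1,q_3,q_4)$ to the weight of the run. The first point of the row contributes a further factor $\iota$, and the last a factor $\gamma$.

(iv) *The lexicon.* The primitive types are tuples

$$(a,b,q_1,q_2,q_3,q_4,c_{\rm out},c_{\rm in}),$$

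where $b$ has degree one greater than $a$, and the two *colors* $c_{\rm out},c_{\rm in}$ are also states. A node may carry this tuple only if its letter is $a$ or $b$. With letter $a$ it shows the pair $(q_1,c_{\rm out})$ to its left and $(q_2,c_{\rm in})$ to its right. With letter $b$ it shows $(q_3,c_{\rm in})$ to its left and $(q_4,c_{\rm out})$ to its right.

For each word and skeleton, include every labeling that meets two conditions:

- adjacent nodes show the same pair to their common point;
- at each end of the block, the state shown equals the color shown.

The weight of the entry is $r$ times the product, over the nodes that play the part of $a$, of $\iota(q_2)\tau_{a,b}(q_1,q_3,q_4)/r$. For a tuple with $b=\star$, also require $q_3=c_{\rm in}$, multiply by $\iota(c_{\rm out})\gamma(q_4)$, and replace the tuple by $s$. Add the weights of entries that become identical. Since $m$ is fixed, the lexicon has polynomial size.

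(v) *Verification.* By Lemma 3.4, the degrees force $a$ to be the left end and $b$ the right end of every link in an analysis. They also prevent two lexical occurrences of $s$ from being linked.

The links around an inner region form a cycle. Their colors are compared at every point except at most one seam, so the color is constant around the region. Consequently the two states shown at a seam agree, since both equal that color. The outer color is also constant, and equals the state at the first point.

Before identical entries are merged, the analyses with skeletons $\sigma$ therefore correspond exactly to the runs of $h'$, each combined with an arbitrary coloring of the $\lambda-n$ inner regions without seams. Each such analysis has $r^{n-\lambda}$ times the weight of its run. Summing over colorings and runs gives (3). □

## 5 Concluding remarks

In learning from positive data, the obstacle found in [9] is unbounded lexical ambiguity. With weight and equivalence queries that obstacle disappears. For regular systems, and under Hypothesis 4.2, feasibility is then decided by the treewidth of the nets alone. Where learning is feasible, the learner does not need the logic in advance.

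The boundary is not the one between context-free and context-sensitive languages. Cross-serial word order is compatible with efficient learning. Unrestricted medial extraction is not, under the same hypothesis. By Proposition 3.5, any fixed limit on the number of gaps pending at once makes **X** efficiently learnable over a finite set of gap skeletons. Such limits are usually motivated by the cost of processing, and these results give a second reason for them.

The results have limits. They concern learning with queries, although equivalence queries can be replaced by random examples if approximate learning is enough [1]. The degree of the polynomial depends on the system. Regularity has not been established for arbitrary packages of modal postulates, such as the Dutch fragment discussed in [9]. We do not know whether the token indices can be dropped, or whether a lexicon can be produced efficiently for every regular narrow system.
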